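# Stability of Epidemic Models over All Directed Graphs: Converse Lyapunov Theorems and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global stability of the endemic state of a network epidemic is usually proved by adding up Lyapunov functions of the nodes with Perron weights. We ask how much of this method is necessary. First, a node model with fading memory and positive response is joined to classical SIR groups through time-varying, strongly connected graphs that preserve the endemic state and the Perron weights. All persistent solutions of all such networks converge to the endemic state if and only if the node satisfies a dissipation inequality for one specific function, $u-1-\ln u$. Second, we consider the multi-group SIR model with a standard nonmonotone incidence. It is globally stable for one group, and on every fixed strongly connected digraph its endemic state, when present, is unique and locally stable. Nevertheless, for suitable fixed digraphs and group parameters it has periodic solutions approximating any prescribed positive waveform of mean one. Third, for analytic node models on fixed digraphs, we prove that Perron-weighted storage functions give exactly the worst long-run average of any continuous cost over all strongly connected digraphs, provided they may depend on time derivatives of the force of infection.

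## 1. Introduction

The contact graph of an epidemic is rarely known, so the most useful stability theorems are those that hold for every graph. The prototype concerns the susceptible-infected-susceptible (SIS) model of [10], which is also the $n$-intertwined Markov model of [18]. On any strongly connected digraph, its endemic state attracts every nonzero solution whenever it exists.

Khanafer, Başar and Gharesifard [6] proved this with a diagonal quadratic Lyapunov function built from Perron vectors. They compared their function with the logarithmic one used in [15], proposed their argument as a template for other epidemic models, and named time-varying graphs as a next step. This raises three questions. Which node models are stable on all digraphs? Does the shape of the Lyapunov function matter? Is a weighted sum over the nodes always enough? This paper addresses them through converse theorems.

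### Literature review

Guo, Li and Shuai [4, 5] established global stability of multi-group SIR and SEIR models using the Volterra function $g(u)=u-1-\ln u$ and weights from the matrix-tree theorem. The method was developed into a general tool in [11, 15], and nonlinear incidence is treated in [9, 11]. Earn and McCluskey [2] recently covered models with one susceptible class and no reinfection. Gatti and Como [3] proved local stability of the network SIRS model on all strongly connected digraphs and conjectured global stability. All of these results give sufficient conditions. When the method fails, they do not tell whether the model or the choice of Lyapunov function is at fault.

Converse results are known in other settings. They include the losslessness theorem of Megretski and Treil [14], converse passivity theorems [8], the exactness of the Zames–Falb test after lifting [7], and the necessity of convexity for additive Lyapunov functions of linear consensus [12]. We borrow the use of time-shifted copies of a signal from [7, 14], the available storage from Willems [19], and the duality between time averages and auxiliary functions from [17]. Lemma 1 below is reminiscent of Bourguignon's characterization of the logarithmic inequality index [1]. We know of no earlier converse to the method of [4, 6, 11].

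### Statement of Contributions

Theorem 1 shows that the Volterra function is forced on us. It concerns a node with fading memory and positive response, coupled to SIR groups through time-varying, strongly connected graphs with a fixed endemic state and fixed Perron weights. Persistent solutions converge in all these networks exactly when the node never increases the period average of $g$. If it does increase that average, we construct an exact periodic solution on a finite network. This also rules out separable Lyapunov functions of every other shape, in the sense of Corollary 1. For SIR models with nonlinear incidence the criterion is an explicit inequality.

Theorem 2 shows that time variation is not needed for things to go wrong. For SIR groups with the incidence of Xiao and Ruan [20], one group is globally stable, and the endemic state is unique and locally stable on every strongly connected digraph. Yet suitable fixed digraphs, with group-dependent parameters, carry periodic solutions of essentially arbitrary shape. We do not claim that these solutions are stable.

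Theorem 3 is a converse theorem for fixed digraphs and analytic nodes. Convergence in time average, uniformly over all strongly connected digraphs, is equivalent to dissipation inequalities with arbitrarily small slack for a single node. These inequalities involve derivatives of the input, which in general cannot be omitted.

### Organization

Section 2 collects the tools, and Section 3 introduces the models. Sections 4 and 5 treat time-varying and fixed graphs, respectively. Section 6 gives examples, and Section 7 concludes. Two technical lemmas are proved in the Appendix.

## 2. Mathematical Preliminaries

We write $\mathbf 1$ for the all-ones vector, $r_+=\max(r,0)$, and $\langle v\rangle$ for the mean of a periodic function over a period. The *Volterra function* is
$$g(r)=r-1-\ln r,\qquad g(0)=\infty .$$
It is convex, nonnegative, and zero only at $1$. The letter $C$ denotes constants that may change from line to line.

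### Graph Theory

A nonnegative matrix $W=(w_{ij})$ has an edge from $j$ to $i$ when $w_{ij}>0$. It is *stochastic* if $W\mathbf 1=\mathbf 1$. A stochastic matrix with a strongly connected digraph has a unique positive probability vector $\pi$ with $\pi^TW=\pi^T$. Its entries are the *Perron weights*.

A measurable family $W(t)$ of stochastic matrices is *balanced* if $\pi^TW(t)=\pi^T$ for one positive probability vector $\pi$, and the edges with $\inf_t w_{ij}(t)>0$ form a strongly connected digraph. Every constant stochastic matrix with a strongly connected digraph is balanced.

If $u_i=\sum_jw_{ij}y_j$, where the $y_j$ may be vectors, Jensen's inequality gives
$$\sum_i\pi_i\psi(u_i)\le\sum_i\pi_i\psi(y_i)\quad\text{for convex }\psi. \tag{1}$$
For positive scalars and $\psi=g$, expanding the logarithms gives
$$\sum_i\pi_i\big(g(y_i)-g(u_i)\big)=\sum_{i,j}\pi_iw_{ij}\,g(y_j/u_i). \tag{2}$$

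### Convex Order

We use two classical converses of (1).

**Proposition 1** (Hardy–Littlewood–Pólya; see [13]). *Let $u,y\in\mathbb R^n$ have equal sums, and let $\sum_i(u_i-r)_+\le\sum_i(y_i-r)_+$ for all $r\in\mathbb R$. Then $u=Wy$ for a doubly stochastic matrix $W$.*

**Proposition 2** ([16]). *Let $m_1,m_2$ be Borel probability measures on a compact, convex, metrizable subset of a locally convex space. Suppose $\int\psi\,dm_1\le\int\psi\,dm_2$ for all continuous convex $\psi$. Then there is a Markov kernel $S$ with $m_1S=m_2$ such that $S(v,\cdot)$ has barycenter $v$ for $m_1$-almost every $v$.*

## 3. Intertwined Epidemic Models

### 3.1 Normalization at an Endemic State

In a general $n$-intertwined Markov model, node $i$ carries a probability vector $x_i$ over finitely many health states, and
$$\dot x_i=(Q_i^0+\lambda_iQ_i^1)x_i,\qquad \lambda_i=\sum_jb_{ij}\,\beta_j^Tx_j .$$
Here $Q_i^0,Q_i^1$ are Metzler matrices with zero column sums, the vector $\beta_j\ge0$ lists infectivities, and $(b_{ij})$ is an irreducible contact matrix.

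Let $x^*$ be an endemic state, that is, an equilibrium with all $\beta_i^Tx_i^*>0$. Put $y_i=\beta_i^Tx_i/\beta_i^Tx_i^*$, $u_i=\lambda_i/\lambda_i^*$ and $w_{ij}=b_{ij}\beta_j^Tx_j^*/\lambda_i^*$. The model becomes
$$\dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i),\qquad u=Wy, \tag{3}$$
with $W$ stochastic. Conversely, every stochastic $W$ comes from a contact matrix, obtained by solving for $b_{ij}$. We therefore work with (3), for the following wider class of nodes.

**Definition 1.** A *node* consists of a compact set $X\subset\mathbb R^d$, locally Lipschitz maps $f$ and $h$ with $h\ge0$ on $X$, and a state $x^*\in X$ with $f(x^*,1)=0$ and $h(x^*)=1$. The set $X$ is forward invariant under bounded measurable inputs $u\ge0$. The node is *regular* if the following hold.

- **(A1) Fading memory.** For each $M$ there are $C,\theta>0$ such that any two solutions driven by the same input with values in $[0,M]$ satisfy $|x(t)-x'(t)|\le Ce^{-\theta t}$.
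- **(A2) Positive response.** For each positive continuous periodic input, the periodic solution has positive output.

The periodic solution in (A2) exists and is unique, because by (A1) the images of $X$ under the iterated period map shrink to a point. We call its output the *periodic response*.

A Markov node is regular if $Q^0$ has exactly one closed class and $Q^0+Q^1$ is irreducible. Indeed, its transition matrix over unit time dominates a positive multiple of $e^{Q^0}$, which has a positive row. Doeblin's argument gives (A1), and irreducibility gives (A2).

The endemic state is an equilibrium of (3) for every stochastic $W(t)$, so time variation of this kind does not act as an external forcing. A solution is *persistent* if $\liminf_{t\to\infty}y_i(t)>0$ for all $i$.

### 3.2 Quadratic and Logarithmic Storage Functions

The SIS node $\dot p=(1-p)\lambda-\delta p$ becomes $\dot y=\delta[(1+c-cy)u-y]$, with $c=\lambda^*/\delta$. It satisfies
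$$\frac{d}{dt}\frac{(y-1)^2}{\delta}=(u-1)^2-(y-1)^2-(u-y)^2-2cu(y-1)^2. \tag{4}$$
By (1), the sum $\sum_i\pi_i(y_i-1)^2/\delta_i$ is nonincreasing. This is the Lyapunov function of [6].

The SIR model with births and deaths is $\dot S=\mu(1-S)-\lambda S$, $\dot I=\lambda S-\nu I$, where $0<\mu<\nu$. With $s=S/S^*$ and $c=\lambda^*/\mu>0$, it becomes the *SIR node*
$$\dot s=\mu(1+c-s-cus),\qquad \dot y=\nu(us-y). \tag{5}$$
This node is regular. For positive $s,y,u$, differentiation gives the identity underlying [4]:
$$\frac{d}{dt}\Big[\frac{g(s)}{\mu c}+\frac{g(y)}{\nu}\Big]=g(u)-g(y)-g(1/s)-g(us/y)-\frac{(s-1)^2}{cs}. \tag{6}$$

Both arguments use the graph only through (1), so both apply to balanced time-varying graphs.

## 4. Stability over Time-Varying Graphs

We first determine which convex functions can take the place of $g$ in (6). Fix $c>0$, a period $\tau$, and a compact interval $J\subset(0,\infty)$ with $1$ in its interior. Let $\mathcal J$ be the set of continuous $\tau$-periodic functions with values in $J$, and put
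$$\sigma(v)=\frac{1+c}{1+c\langle v\rangle}.$$

For $v\in\mathcal J$, the periodic response of (5) to the input $v$ satisfies
$$y\to\sigma(v)\,v\quad\text{uniformly, as }\mu\to0\text{ and }\nu\to\infty. \tag{7}$$
To see this, note that $\dot s=O(\mu)$ and $\langle(1+cv)s\rangle=1+c$, so $s\to\sigma(v)$. Moreover, $y$ is the convolution of $vs$ with the approximate identity $\nu e^{-\nu t}$, $t\ge0$.

**Lemma 1.** *Let $\psi$ be convex on $(0,\infty)$, and suppose $\langle\psi(\sigma(v)v)\rangle\le\langle\psi(v)\rangle$ for all $v\in\mathcal J$. Then $\psi$ is differentiable at every point of $J$, and $\psi'=kg'$ on $J$ for some $k\ge0$.*

**Proof.** By bounded convergence, the hypothesis extends to step functions $v$ with two values $r_1<1<r_2$ in $J$. For either one-sided derivative, convexity gives
$$0\ge\langle\psi(\sigma(v)v)-\psi(v)\rangle\ge(\sigma(v)-1)\langle v\,\psi'_\pm(v)\rangle .$$
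Hence $\langle v\psi'_+(v)\rangle\le0$ when $\langle v\rangle<1$, and $\langle v\psi'_-(v)\rangle\ge0$ when $\langle v\rangle>1$. Letting $\langle v\rangle\to1$ from each side, we obtain
$$(r_2-1)r_1\psi'_+(r_1)+(1-r_1)r_2\psi'_+(r_2)\le0\le(r_2-1)r_1\psi'_-(r_1)+(1-r_1)r_2\psi'_-(r_2).$$
Since $\psi'_-\le\psi'_+$, both inequalities are equalities, and $\psi$ is differentiable at $r_1$ and $r_2$. Furthermore,
$$\frac{r_1\psi'(r_1)}{r_1-1}=\frac{r_2\psi'(r_2)}{r_2-1}.$$
As $r_1$ and $r_2$ vary independently, both sides equal a constant $k$. Thus $\psi'(r)=k(1-1/r)$ on $J\setminus\{1\}$. Monotonicity of the one-sided derivatives gives $k\ge0$ and $\psi'(1)=0$. ∎

We can now state the first main result.

**Theorem 1.** *For a regular node $\mathcal N$, the following are equivalent.*

*(i) (Volterra test.) For every positive continuous periodic input $u$, the periodic response satisfies $\langle g(y)\rangle\le\langle g(u)\rangle$.*

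*(ii) There is $V:X\to[0,\infty]$ with $V(x^*)=0$ such that*
$$V(x(T))+\int_0^Tg(y)\,dt\le V(x(0))+\int_0^Tg(u)\,dt$$
*along all solutions whose input is bounded and bounded away from zero.*

*(iii) In every balanced network made of copies of $\mathcal N$ and at least one SIR node, every persistent solution converges to the endemic state.*

*The convergence in (iii) holds for any mixture of regular nodes that pass the test, provided one of them is an SIR node.*

*If $\mathcal N$ fails the test, then for every $c>0$, all sufficiently small $\mu$, and all sufficiently large $\nu$, some finite network of copies of $\mathcal N$ and of the single SIR node $(c,\mu,\nu)$ has a nonconstant periodic solution with positive outputs. Its matrix $W(t)$ is continuous, periodic, entrywise positive and doubly stochastic.*

**Proof.** *(i) implies (ii).* Let $u$ be an input on $[0,T]$ as in (ii), and let $y$ be the output from $x(0)=x^*$. Approximate $u$ in $L^1$ by continuous inputs $u_k$ that have common positive bounds and equal $1$ at both ends. Extend $u_k$ by $1$ up to time $T+k$, and then periodically.

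By (A1), the periodic solutions satisfy $x_k(0)\to x^*$. Their outputs $y_k$ therefore tend to $y$ on $[0,T]$. Since $g\ge0$ and $g(1)=0$, the test gives $\int_0^Tg(y_k)\le\int_0^Tg(u_k)$. By Fatou's lemma,
$$\int_0^Tg(y)\,dt\le\int_0^Tg(u)\,dt\qquad\text{whenever }x(0)=x^*. \tag{8}$$
Define $V(x)$ as the supremum of $\int_0^T(g(y)-g(u))\,dt$ over $T\ge0$ and all such inputs, starting from $x$. Then $V\ge0$ and $V(x^*)=0$. Concatenating inputs gives the inequality in (ii).

*(ii) implies (iii), also for mixtures.* Statement (ii) implies (8), and SIR nodes pass the test by (6). So (8) holds at every node. Take a persistent solution. After a shift of time, all $y_i$, and hence all $u_i$, lie in a compact subinterval of $(0,\infty)$.

Let $\hat y_i$ be the output of node $i$ when it starts from $x_i^*$ and receives the input $u_i$. By (A1), $y_i-\hat y_i$ decays exponentially, so $g(y_i)\le g(\hat y_i)+Ce^{-\theta t}$. Then (8) gives $\int_0^T(g(y_i)-g(u_i))\le C$ for all $T$. At one SIR node, with index $r$, use the sharper identity (6). Summing with the weights $\pi_i$ and applying (2), we obtain
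$$\int_0^\infty\Big[\sum_{i,j}\pi_iw_{ij}(t)\,g(y_j/u_i)+\pi_r\frac{(s_r-1)^2}{cs_r}\Big]dt<\infty. \tag{9}$$

Since $s_r$ is bounded and Lipschitz, $s_r\to1$. The variable $z=y_r/\nu+s_r/(\mu c)$ obeys
$$\dot z=-\nu z+\frac{\nu s_r}{\mu c}+\frac{1+c-s_r}{c}.$$
It follows that $z\to1/\nu+1/(\mu c)$, and so $y_r\to1$.

Suppose now that $y_j\to1$ and $\inf_tw_{ij}(t)>0$. By (9), $u_i-y_j$ is square integrable, so $\int_t^{t+T}|u_i-1|\to0$ for each fixed $T$. By Gronwall's inequality, the solution of node $i$ restarted from $x_i^*$ at time $t$ stays within $o(1)$ of $x_i^*$ on $[t,t+T]$. Property (A1) then gives $\limsup|x_i-x_i^*|\le Ce^{-\theta T}$ for every $T$. Hence $x_i\to x_i^*$ and $y_i\to1$. By strong connectivity, this reaches every node.

*(iii) implies (i).* It suffices to prove the last assertion of the theorem. Let $u^\circ$ be a positive continuous $\tau$-periodic input whose response $y^\circ$ satisfies $\langle g(y^\circ)\rangle>\langle g(u^\circ)\rangle$. By (A2), we can choose $J$ to contain the values of both.

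*Step 1: a population whose outputs are more spread out than its inputs.* Let $\mathcal H$ be the set of hinge functions $(\cdot-r)_+$ and $(r-\cdot)_+$ with $r\in J$, topologized as two copies of $J$. A pair $(u,y)$ of periodic signals defines a continuous function on $\mathcal H$,
$$\Delta_{u,y}(\chi)=\langle\chi(y)-\chi(u)\rangle .$$
We claim that the convex cone generated by $\Delta_{u^\circ,y^\circ}$ and the functions $\Delta_{v,\sigma(v)v}$, $v\in\mathcal J$, contains a strictly positive function.

If not, the Hahn–Banach and Riesz theorems give a probability measure on $\mathcal H$ against which every generator has a nonpositive integral. Let $\psi$ be the corresponding average of hinges. It is convex, and $\psi''$ is a probability measure on $J$. By Lemma 1, $\psi$ is differentiable on $J$, endpoints included, with $\psi'=kg'$. Since $\psi'$ increases by $1$ across $J$, we have $k>0$. But then
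$$0\ge\langle\psi(y^\circ)-\psi(u^\circ)\rangle=k\langle g(y^\circ)-g(u^\circ)\rangle>0,$$
a contradiction. This proves the claim.

Strict positivity is an open condition. We may therefore assume that the finite combination has positive integer coefficients, includes $(u^\circ,y^\circ)$, and includes a pair with nonconstant $v$. By (7), for all small $\mu$ and large $\nu$ we may also replace each $\sigma(v)v$ by the true SIR response. Reading the coefficients as multiplicities, we obtain finitely many nodes, each following a periodic solution under a prescribed input.

*Step 2: from averages to every instant.* Replace each node by $L$ copies, shifted in time by $l\tau/L$ for $0\le l<L$. The resulting Riemann sums converge uniformly in $t$ and $\chi$. For large $L$, therefore,
$$\sum_i\big[\chi(y_i(t))-\chi(u_i(t))\big]>0\qquad\text{for all }t\text{ and all }\chi\in\mathcal H. \tag{10}$$

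*Step 3: matching the totals.* Let $e(t)=\sum_i(y_i(t)-u_i(t))$. Add $n_0$ identical SIR nodes, each with input $u=y+e(t)/n_0$. Without the term $e/n_0$, such a node is the one-group SIR model. Its Jacobian at $(1,1)$ has trace $-\mu(1+c)$ and determinant $\mu c\nu$, so it is Hurwitz. For large $n_0$, the implicit function theorem applied to the period map gives a $\tau$-periodic solution near $(1,1)$, with input in $J$.

With these nodes included, $\sum_iu_i=\sum_iy_i$ at all times. Consequently, the two hinges at any given $r$ yield the same sum in (10). The new nodes contribute a nonnegative amount for the decreasing hinge when $e(t)\ge0$, and for the increasing hinge when $e(t)\le0$. Thus (10) still holds.

*Step 4: the graph.* Fix $t_0$. Let $n$ be the number of nodes and $m$ the common average of the entries of $u(t_0)$ and $y(t_0)$. For small $\eta>0$, put
$$u'=m\mathbf 1+\frac{u(t_0)-m\mathbf 1}{1-\eta}.$$
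By continuity, (10) holds with $u'$ in place of $u(t_0)$, for all $r$ in a slightly larger interval that contains the entries of $u'$. For $r$ outside that interval, one of the two hinges vanishes at every entry of $u'$, so the weak inequality is automatic.

Proposition 1 gives a doubly stochastic $W'$ with $u'=W'y(t_0)$. Then $W_0=(1-\eta)W'+\eta\mathbf 1\mathbf 1^T/n$ is positive and doubly stochastic, and $W_0y(t_0)=u(t_0)$.

Let $\tilde y$ be $y$ minus its average. By (10) and Jensen's inequality, $\tilde y$ never vanishes. The matrix
$$W_0+\frac{(u(t)-W_0y(t))\,\tilde y(t)^T}{|\tilde y(t)|^2}$$
has unit row and column sums, maps $y(t)$ to $u(t)$, and is positive for $t$ near $t_0$. These properties are preserved by convex combinations. A partition of unity on $\mathbb R/\tau\mathbb Z$ therefore yields the required $W(t)$.

The prescribed trajectories now solve (3) exactly. The solution is nonconstant, because an SIR node with a nonconstant input has a nonconstant $s$. ∎

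The theorem also limits the Lyapunov functions that can exist for fixed graphs.

**Corollary 1.** *Suppose a regular node fails the Volterra test, and take the collection of nodes constructed above. There are no $C^1$ functions $V_i$ with the following property. For every fixed positive doubly stochastic $W$, and at all states with positive outputs, the derivative of $\sum_iV_i(x_i)$ is nonpositive, and it is negative if some SIR node has $s\ne1$.*

**Proof.** Along the periodic solution, the derivative at time $t$ equals the derivative for the fixed matrix $W(t)$. Its integral over a period would be negative, which is impossible. ∎

**Remark 1.** Lemma 1 and (7) settle the comparison between quadratic and logarithmic functions made in [6]. Both work for SIS nodes: the derivative of $g(y)/\delta$ is at most $g'(y)(u-y)\le g(u)-g(y)$. For the family of SIR nodes, the only convex functions whose period average never increases from input to output are $kg+\text{const}$. In particular, the term $(u-1)^2-(y-1)^2$ in (4) cannot serve for that family.

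For nonlinear incidence the test can be evaluated exactly. Let $\phi\ge0$ be locally Lipschitz and positive on $(0,\infty)$, with $\phi(1)=1$. Consider the regular node
$$\dot s=\mu(1+c-s-c\,\phi(u)s),\qquad\dot y=\nu(\phi(u)s-y). \tag{11}$$

**Corollary 2.** *The node (11) has property (iii) for all $c,\mu,\nu$ if and only if $g(\phi(u))\le g(u)$ for all $u>0$.*

**Proof.** By (6), $\langle g(y)\rangle\le\langle g(\phi(u))\rangle$, which proves sufficiency. A constant input $u$ has the response $(1+c)\phi(u)/(1+c\phi(u))$. This tends to $\phi(u)$ as $c\to0$, which proves necessity. ∎

The customary sufficient condition [9, 11] asks that $\phi(u)$ lie between $1$ and $u$. Example 1 shows that it is strictly stronger.

## 5. Stability over Fixed Graphs

### 5.1 Oscillations in a Model That Is Always Locally Stable

One might hope that, for fixed graphs, it is enough to check global stability for one group and local stability on all digraphs. To show that it is not, consider
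$$\dot S_i=\mu_i(1-S_i)-\frac{\lambda_iS_i}{1+\alpha_i\lambda_i^2},\qquad \dot I_i=\frac{\lambda_iS_i}{1+\alpha_i\lambda_i^2}-\nu_iI_i,\qquad\lambda_i=\sum_jb_{ij}I_j, \tag{12}$$
with $0<\mu_i<\nu_i$ and $\alpha_i\ge0$. This incidence [20] describes people who reduce their contacts when infection is widespread.

At an endemic state, put $a=\alpha(\lambda^*)^2$ and $c=\lambda^*/((1+a)\mu)$. Each node then takes the form (11), with
$$\phi_a(u)=\frac{(1+a)u}{1+au^2}.$$
Conversely, every choice of node parameters $a\ge0$, $c>0$, $0<\mu<\nu$ and of a stochastic $W$ comes from (12).

**Theorem 2.** *The model (12) has the following properties.*

*(i) On every fixed strongly connected digraph, an endemic state, if present, is unique and locally exponentially stable. For one group, it attracts every solution with $I(0)>0$.*

*(ii) Let $q$ be positive, continuous and $1$-periodic, with $\langle q\rangle=1$, and let $\varepsilon>0$. There are a fixed finite strongly connected digraph and group-dependent parameters for which (12) has an endemic state and a positive $1$-periodic solution with*
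$$|I_1(t)/I_1^*-q(t)|<\varepsilon\quad\text{for all }t.$$

**Proof.** (i) Normalize at one endemic state. At any positive equilibrium,
$$y_i=\frac{(1+c_i)\phi_{a_i}(u_i)}{1+c_i\phi_{a_i}(u_i)}.$$
Since $\phi_a(u)$ lies between $u$ and $1/u$, we have $|\ln y_i|<|\ln u_i|$ unless $u_i=y_i=1$. But $|\ln u_i|\le\max_j|\ln y_j|$. Hence $y=\mathbf 1$.

Suppose the Jacobian has an eigenvalue $z$ with $\operatorname{Re}z\ge0$. The $y$-part $\hat y$ of an eigenvector satisfies $\hat y_i=G_i(z)(W\hat y)_i$, where
$$G_i(z)=\frac{1-a_i}{1+a_i}\cdot\frac{\nu_i}{z+\nu_i}\cdot\frac{z+\mu_i}{z+\mu_i+\mu_ic_i}.$$
As $|G_i(z)|<1$, we get $\hat y=0$, and then the $s$-part vanishes too. So the Jacobian is Hurwitz.

For one group, the planar argument of [20] applies. The ratio $\phi_a(y)/y$ is nonincreasing, so the Dulac function $1/y$ excludes cycles. The disease-free state is a saddle with stable manifold $\{y=0\}$, and the Poincaré–Bendixson theorem gives convergence.

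(ii) We show that a feedforward arrangement of groups can turn a sharp pulse into any waveform of mean one, and then we close the loop.

*Step 1: circuits.* Let $C_+$ be the set of positive continuous functions on $\mathbb R/\mathbb Z$, with the uniform norm. Each node defines a periodic response map $\mathcal G:C_+\to C_+$. This map is continuous, commutes with time shifts, and sends bounded sets to bounded, uniformly Lipschitz sets.

A *circuit* is a map obtained from the identity by finitely many operations of three kinds: applying a response map, applying a rational time shift, and taking a convex combination of circuits. Let $\mathcal R(v)$ be the closure in $C_+$ of the set of all circuit outputs from the input $v$. This set is convex. It is invariant under response maps, all shifts, and averages of shifts.

If $F\in\mathcal R(v)$, then $\mathcal R(v)$ also contains
$$1/F,\qquad F/\langle F\rangle,\qquad T_\kappa F:=\kappa Fz\quad(\kappa>0), \tag{13}$$
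where $z$ is the periodic solution of $\dot z=1-\kappa Fz$. Indeed, the response tends to $\phi_a(F)s$ as $\nu\to\infty$. The first function in (13) is the further limit $c\to0$, $a\to\infty$. The second follows from (7) with $a=0$ and $c\to\infty$. The third is the limit $c\to\infty$ with $a=0$ and $\mu c=\kappa$, where $s=\kappa z$.

By Lemma A.1, there is a nonempty open set $\mathcal U\subset C_+$, invariant under positive scaling, with the following property. For every $v\in\mathcal U$, the set $\mathcal R(v)$ contains all functions in $C_+$ of mean one.

*Step 2: closing the loop.* Choose $v_0\in\mathcal U$ of mean one. Nodes with $a=0$, small $c$ and large $\nu$ approximate the identity on any given signal. So there is a response map $\mathcal G_0$ with $\mathcal G_0v_0\in\mathcal U$ and $\|\mathcal G_0q-q\|<\varepsilon$.

Take an open ball $\mathcal O\subset C_+$ around $v_0$, so small that $\mathcal G_0\mathcal O$ lies in a closed ball inside $\mathcal U$. The closed convex hull $K$ of $\mathcal G_0\mathcal O$ lies in $\mathcal U$, and it is compact by the Arzelà–Ascoli theorem.

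For each $v\in K$ there are circuits $\Phi'$ and $\Phi''$ with $\Phi'v\in\mathcal O$ and $\|\mathcal G_0\Phi''v-q\|<\varepsilon$. For small $\eta>0$, the circuit $\Phi=(1-\eta)\Phi'+\eta\,\mathcal G_0\Phi''$ also sends $v$ into $\mathcal O$. These properties persist on a neighborhood of $v$.

Cover $K$ by finitely many such neighborhoods, with circuits $\Phi_k$, and let $\rho_k$ be a subordinate partition of unity. The continuous map
$$v\mapsto\mathcal G_0\Big(\sum_k\rho_k(v)\,\Phi_kv\Big)$$
sends $K$ into itself. By Schauder's theorem it has a fixed point $v^*$.

*Step 3: the digraph.* Freeze the weights $\rho_k(v^*)$ and delete all terms of weight zero. Regard each occurrence of a response map in the fixed point equation as a node. The input of each node is a convex combination, with constant weights, of rational shifts of outputs of nodes.

Every node is both upstream and downstream of the outermost one, so this finite digraph is strongly connected. One of its nodes has an output within $\varepsilon$ of $q$.

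Let $L$ be a common denominator of the shifts. Make $L$ copies of each node, and let copy $l$ carry the signals shifted by $l/L$. Shifts now become edges between copies, and we have an exact periodic solution of (3) with a constant stochastic matrix.

Each edge of the new digraph lies on a closed walk: follow $L$ times a closed walk through the original edge. Hence every weakly connected component is strongly connected. Keep the component containing the copy whose output is close to $q$. ∎

### 5.2 A Converse Theorem for Fixed Graphs

When $W$ is constant, the relation $u=Wy$ can be differentiated, so (1) applies to vectors of time derivatives. We show that no further information about the graph is needed to bound worst-case time averages.

In this subsection, put $M=\max_Xh$ and admit only inputs in $[0,M]$. We assume that $f$ and $h$ are real analytic near $X\times[0,M]$ and $X$, respectively. Theorem 3 needs neither regularity nor an equilibrium. All nodes share the same $(X,f,h)$. Finitely many types are included by adding a constant coordinate that records the type.

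Lemma A.2 gives constants $M_k$ such that $|u_i^{(k)}|\le M_k$ on every fixed digraph. Define the compact metrizable space
$$\Omega=X\times[0,M]\times\prod_{k\ge1}[-M_k,M_k],$$
with points $(x,\mathbf v)$, where $\mathbf v=(v_0,v_1,\dots)$. For a smooth function $F$ of finitely many coordinates, set
$$\mathcal DF=\nabla_xF\cdot f(x,v_0)+\sum_kv_{k+1}\,\partial_{v_k}F .$$
This is the time derivative of $F$ when $v_k=u^{(k)}$. In particular, $\mathbf h=(h,\mathcal Dh,\mathcal D^2h,\dots)$ lists the derivatives of the output.

**Definition 2.** Let $\ell:X\to\mathbb R$ be continuous. A *certificate of order $m$ and level $\gamma$* consists of a polynomial $V(x,v_0,\dots,v_{m-1})$ and a convex function $\psi:\mathbb R^{m+1}\to\mathbb R$ such that, on $\Omega$,
$$\ell+\mathcal DV\le\gamma+\psi(v_0,\dots,v_m)-\psi(h,\dots,\mathcal D^mh). \tag{14}$$
Let $\gamma^*(\ell)$ be the infimum of the levels of certificates of all orders.

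Inequality (14) involves one node and no graph. Identity (4) provides a certificate of order zero for the SIS node.

**Theorem 3.** *For an analytic node and every continuous $\ell$,*
$$\lim_{T\to\infty}\ \sup\ \frac1T\int_0^T\sum_i\pi_i\,\ell(x_i(t))\,dt=\gamma^*(\ell).$$
*The supremum is over all network sizes, all constant stochastic matrices with strongly connected digraphs, and all initial states.*

**Proof.** *Step 1: the upper bound.* Evaluate (14) at every node and sum with the Perron weights. By (1), the terms containing $\psi$ have a nonpositive sum. After integration, the supremum is at most $\gamma+2\max_\Omega|V|/T$. This also shows that $\gamma^*$ is finite. It remains to prove that the supremum is at least $\gamma^*$ for every $T$.

*Step 2: a dual measure.* The functions $\mathcal DV+\psi(h,\dots,\mathcal D^mh)-\psi(v_0,\dots,v_m)$, over all $m$, $V$ and $\psi$, form a convex cone $\mathcal C\subset C(\Omega)$. The set $\ell+\mathcal C$ is disjoint from the open convex set $\{F:\max F<\gamma^*\}$. Separation gives a probability measure $\pi$ on $\Omega$ with $\int(\ell+F)\,d\pi\ge\gamma^*$ for all $F\in\mathcal C$. Therefore
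$$\int\ell\,d\pi\ge\gamma^*,\qquad\int\mathcal DV\,d\pi=0,\qquad\int\psi(\mathbf v)\,d\pi\le\int\psi(\mathbf h)\,d\pi. \tag{15}$$
By polynomial approximation in $C^1$, the middle identity holds for every smooth $V$ depending on finitely many coordinates.

*Step 3: a network with node set $\Omega$.* Both $\mathbf v$ and $\mathbf h$ take values in one compact product of intervals. Continuous convex functions on this product are uniform limits of maxima of finitely many affine functions of finitely many coordinates. Thus Proposition 2 applies to the laws of $\mathbf v$ and $\mathbf h$, and gives a kernel $S$.

Let $\pi^z$ be the conditional law of $\pi$ given $\mathbf h=z$, and define
$$P(\omega,\cdot)=\int\pi^z(\cdot)\,S(\mathbf v(\omega),dz).$$
Then $\pi P=\pi$, and $P\mathbf h=\mathbf v$ almost everywhere. Using Lemma A.2, solve
$$\dot x_t(\omega)=f(x_t(\omega),u_t(\omega)),\qquad u_t=P\,h(x_t), \tag{16}$$
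where $x_0(\omega)$ is the $X$-coordinate of $\omega$.

*Step 4: the law of $x_t$ is constant.* We claim that the $k$th derivative of $u_t$ at $t=0$ equals $v_k$ almost everywhere. Suppose this holds for all smaller indices. Then the $k$th derivative of $h(x_t)$ at $0$ equals $\mathcal D^kh$ almost everywhere, since $\mathcal D^kh$ involves only $x,v_0,\dots,v_{k-1}$. Applying $P$ proves the claim. Null sets cause no difficulty because $\pi P=\pi$.

For a polynomial $p(x)$, the function $t\mapsto\int p(x_t)\,d\pi$ is real analytic on $[0,\infty)$, by Lemma A.2. For $k\ge1$, its $k$th derivative at $0$ is $\int\mathcal D^kp\,d\pi$, which vanishes by (15). So the function is constant. By the Weierstrass approximation theorem,
$$\int\ell(x_t)\,d\pi=\int\ell\,d\pi\ge\gamma^*\quad\text{for all }t\ge0 .$$

*Step 5: a finite digraph.* Fix $T$ and $\eta>0$. The paths $t\mapsto(x_t(\omega),u_t(\omega))$ are uniformly bounded and uniformly Lipschitz. Up to a null set, we can therefore partition $\Omega$ into finitely many cells $\Omega_i$ of measures $\pi_i>0$, within each of which the paths differ by at most $\eta$ on $[0,T]$. Choose $\omega_i\in\Omega_i$, and set
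$$w_{ij}=\frac{1-\eta}{\pi_i}\int_{\Omega_i}P(\omega,\Omega_j)\,d\pi(\omega)+\eta\pi_j .$$
This matrix is positive and stochastic, with Perron weights $\pi_i$. Averaging the second equation of (16) over $\Omega_i$ gives
$$\Big|u_t(\omega_i)-\sum_jw_{ij}h(x_t(\omega_j))\Big|\le C\eta .$$

By Gronwall's inequality in the maximum norm, the solution of (3) with $x_i(0)=x_0(\omega_i)$ stays within $C_T\eta$ of $x_t(\omega_i)$ on $[0,T]$. The constant $C_T$ does not depend on the number of cells. Letting $\eta\to0$ completes the proof. ∎

**Corollary 3.** *For analytic nodes, let $\ell(x)=h(x)|x-x^*|$, where $x^*$ is the endemic state of the node's type. The Perron-weighted time average of $\ell$ tends to zero, uniformly over fixed strongly connected digraphs and initial states, if and only if certificates exist at every positive level. In that case, on each such digraph whose endemic state is locally asymptotically stable, every persistent solution converges to it.*

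**Proof.** The first statement is Theorem 3. Along a persistent solution, $h$ is eventually bounded below. A vanishing average of $\ell$ then forces the solution to come arbitrarily close to the endemic state, and hence to enter its basin of attraction. ∎

## 6. Examples

**Example 1.** The incidence $\phi_a$ satisfies the inequality of Corollary 2 for $a\le1$. For $u\le1$ we have $u\le\phi_a(u)\le1$. For $u\ge1$ we have $1/u\le\phi_a(u)\le u$, and $g(1/u)\le g(u)$. The customary condition, in contrast, fails at large $u$ for every $a>0$.

For $a=36$ we have $\phi_a(1/2)=1.85$, and $g(1.85)>0.23>g(1/2)$. For small $c$, this node therefore fails the Volterra test, and Corollary 1 applies to it.

**Example 2.** The following artificial node shows that derivatives are needed in Theorem 3. On $[0,1]^2$, let
$$\dot\xi=u-\xi,\qquad 100\,\dot y=16(1-y)(u-\xi)^2-y,\qquad h=\ell=y .$$
On a fixed digraph, put $E=\max_i|u_i-\xi_i|\le1$ and $Y=\max_iy_i$. Their upper Dini derivatives satisfy
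$$D^+E\le-E+\frac{16E+Y}{100},\qquad D^+Y\le\frac{16E-Y}{100}.$$
Thus $E+2Y$ decays exponentially, at a rate independent of the graph, and $\gamma^*(\ell)=0$.

Now average an order-zero inequality (14) over the points
$$(\xi,y,u)=(\tfrac14,\tfrac12,0),\quad(\tfrac14,\tfrac12,\tfrac12),\quad(\tfrac14,0,\tfrac14),$$
with weights $\tfrac14,\tfrac14,\tfrac12$. The terms $\mathcal DV$ cancel, and the terms containing $\psi$ have a nonpositive sum by convexity. Every certificate of order zero therefore has level at least $1/4$.

## 7. Conclusion

For regular nodes that share a balanced time-varying network with SIR groups, the Volterra inequality is the exact condition for convergence of persistent solutions. On fixed graphs, global stability for one group together with local stability on all digraphs does not exclude oscillations, even for a standard incidence function. For analytic nodes, Perron-weighted storage functions that include input derivatives give the sharp bound on long-run averages over all fixed strongly connected digraphs.

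Several questions remain. The necessity part of Theorem 1 uses time variation, and we have no equally explicit test for fixed graphs. Theorem 3 gives no bound on the order of a certificate. Finally, the construction in Theorem 2 uses large networks and widely separated rates, and it would be useful to know whether stable oscillations occur in small ones.

## A. Appendix

The first lemma supplies the amplification used in Theorem 2. A pulse of infection exhausts the susceptibles of a group, so a chain of groups produces a very deep trough just after the pulse. Averaging and inversion then turn the steep drop into a narrower pulse.

Fix $\kappa=1000$. For an integer $j$, write $N=\kappa^j$. Call $F\in C_+$ a *$(j,w)$-pulse* if
$$\langle F\rangle=1,\qquad F\le N^{-2}\ \text{on }[0,1-w],\qquad N^{-1}\le w\le\kappa^{-38}/3 .$$
The last condition forces $j\ge39$. Let $\mathcal U$ be the set of $v\in C_+$ with $v/\langle v\rangle<\kappa^{-78}$ on $[0,1-\kappa^{-39}]$. This set is nonempty, open, and invariant under positive scaling.

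**Lemma A.1.** *Let $\mathcal R\subset C_+$ be closed in $C_+$, convex, and invariant under shifts and the operations (13). If $\mathcal R$ meets $\mathcal U$, then it contains every function in $C_+$ of mean one.*

**Proof.** By normalization, $\mathcal R$ contains a $(39,\kappa^{-39})$-pulse. By averaging over all shifts, it contains the constant $1$. If $F\in\mathcal R$, then $F/\langle F\rangle$ and $F\langle1/F\rangle$ lie in $\mathcal R$. Convexity therefore gives the scaling rule
$$\sigma F\in\mathcal R\quad\text{whenever }\langle\sigma F\rangle\ge1\text{ and }\langle1/(\sigma F)\rangle\ge1. \tag{17}$$
We show that a $(j,w)$-pulse $v\in\mathcal R$ yields a $(j+1,w/2)$-pulse in $\mathcal R$.

*Step 1: a deep trough.* Put $F_0=(1-N^{-2})v+N^{-2}$ and $F_{k+1}=T_\kappa F_k=\kappa F_kz_k$, where
$$z_k(t)=\int_0^\infty\exp\Big(-\kappa\int_{t-r}^tF_k\Big)dr .$$
Averaging $\dot z_k=1-F_{k+1}$ shows that all $F_k$ have mean one.

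Suppose $\kappa F_k\le1/2$ on $[0,1-w]$. Then $\kappa\int_{-w}^0F_k\ge\kappa-1/2$. For $t\in[0,1-w]$, the quantity $\kappa\int_{t-r}^tF_k$ is at most $1/2$ when $r\le t$. It is at least $(l+1)\kappa-1/2$ when $r\ge t+w+l$, for $l=0,1,\dots$. Hence
$$t/2\le z_k(t)\le t+w+2e^{-\kappa}\le2 .$$

By induction, $F_k\le2N^{-2}(2\kappa)^k\le2\cdot500^{-j}$ on $[0,1-w]$ for $k\le j$, so the supposition holds at every stage. The function $F=F_j$ therefore satisfies $\int_{-w}^0F\ge1/2$ and
$$N^{-1}(t/2)^j\le F(t)\le2N^{-1}(t+w+2e^{-\kappa})^j\quad\text{on }[0,1-w].$$
Since $2e^{-\kappa}\le\kappa^{-38}$ and $2\cdot3^j\le N$, it follows that
$$F\le N^{-38}\text{ on }[0,\kappa^{-38}],\quad F\le N^{-30}\text{ on }[0,\kappa^{-30}],\quad F\ge N^{-33}\text{ on }[\kappa^{-31},1-w]. \tag{18}$$

*Step 2: a coarse window.* Define
$$B(t)=\frac{N^{36}}{2w}\int_t^{t+2w}F .$$
By (18), $B\le N^{-2}$ on $[0,w]$, and $B\ge N^2$ on $[\kappa^{-31},1-2w]$. Both intervals have length at least $1/N$, so $B\in\mathcal R$ by (17).

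*Step 3: a sharp edge.* Put $d=w/6$, $\Lambda=\kappa^{-30}/2$, and $m(t)=\int_t^{2\Lambda}F$. We have $m(-w)\ge1/2$ and $m(0)\le N^{-30}/2$. So one of the six points $t_0\in\{-6d,\dots,-d\}$ satisfies $m(t_0)\ge N^5m(t_0+d)$. Define
$$A(t)=\frac{1}{N^2\,m(t_0+d)}\int_{t_0+t}^{t_0+t+\Lambda}F .$$
For $t\in[d-\Lambda,0]$, the range of integration contains $[t_0,t_0+d]$, so $A(t)\ge N^2$. For $t\in[d,\Lambda]$, the range lies in $[t_0+d,2\Lambda]$, so $A(t)\le N^{-2}$. Again (17) gives $A\in\mathcal R$.

*Step 4: the new pulse.* The harmonic mean
$$H(t)=\frac{3}{1/A(t)+B(t+d)+A(t+2d)}$$
belongs to $\mathcal R$. On $[-d,0]$, each term of the denominator is at most $N^{-2}$, so $\langle H\rangle\ge N^2d$.

The three terms are at least $N^2$ on $[d,\Lambda]$, $[\Lambda,1-\Lambda-d]$ and $[1-\Lambda-d,1-2d]$, respectively. Thus, on $[d,1-2d]$,
$$\frac{H}{\langle H\rangle}\le\frac{3}{N^4d}\le\frac{18}{N^3}\le(\kappa N)^{-2}.$$
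This interval has length $1-w/2$, so a shift of $H/\langle H\rangle$ is a $(j+1,w/2)$-pulse.

Iterating, we obtain pulses $v_k\in\mathcal R$ that form an approximate identity. If $q\in C_+$ has mean one, the convolution $q*v_k$ is an average of shifts of $v_k$, and so lies in $\mathcal R$. These convolutions converge uniformly to $q$. ∎

The second lemma provides the uniform analyticity used in Theorem 3. Finite digraphs are the special case $P=W$.

**Lemma A.2.** *Let the node be analytic. For every Markov kernel $P$ and every measurable $X$-valued initial condition, (16) has a unique $X$-valued solution for $t\ge0$. There are $r,C>0$, depending only on the node, such that $x_t(\omega)$ and $u_t(\omega)$ extend holomorphically to the disc of radius $r$ around every $t_0\ge0$, with modulus at most $C$. In particular, $|u_t^{(k)}|\le M_k:=C\,k!\,r^{-k}$.*

**Proof.** Consider the map that takes a family of inputs, solves the node equations, and applies $P$ to the outputs. It preserves inputs with values in $[0,M]$. On a short time interval, whose length is independent of $P$, it is a contraction in the supremum norm. This gives existence and uniqueness for all $t\ge0$.

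The maps $f$ and $h$ have bounded, Lipschitz, holomorphic extensions to complex neighborhoods of $X\times[0,M]$ and $X$. The kernel $P$ does not increase the supremum norm. Hence $Z\mapsto f(Z,Ph(Z))$ is defined, bounded and Lipschitz on a complex supremum-norm ball around $x_{t_0}$, with radius and constants independent of $P$ and $t_0$.

The Picard iterates in complex time are holomorphic in $t$, and they converge uniformly on a disc of fixed radius. Their limit extends the real solution. Cauchy's estimates give the bounds on the derivatives. ∎
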